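\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\re}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\epi}{epi}

\title{The circumcentered-reflection method needs no error bound:\\
sharp linear rates at every order of contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a closed convex set and an affine manifold, the Circumcentered-Reflection Method (CRM) is known to converge R-linearly under an error bound. We replace the error bound by a weaker assumption at the limit point alone: the sets have contact of one and the same order $p\ge1$ in all directions normal to their intersection. Under this assumption CRM converges Q-linearly, whereas the Method of Alternating Projections (MAP) is sublinear as soon as $p>1$. We find the exact worst-case R-linear constant of CRM as a function of $p$ and two condition numbers. It has three regimes, all of which occur in $\re^3$. For a semialgebraic set that meets a manifold of dimension at least two in a single point, the assumption is also necessary for the CRM operator to contract towards the solution. Finally, we apply the results to tangential and to transversal intersections. For the latter, a conjecture on superlinear convergence of CRM turns out to be true at smooth points and false in general.
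\end{abstract}

\section{Introduction}\label{s:intro}

The convex feasibility problem asks for a point common to finitely many closed convex sets. By Pierra's product space construction \cite{Pierra}, it suffices to treat the problem
\[
\text{find } x\in S:=K\cap U,
\]
where $K\subset\re^n$ is closed and convex, $U\subset\re^n$ is an affine manifold, and $S\ne\emptyset$.

Let $P_K,P_U$ be the orthogonal projections onto these sets, and let $R_K=2P_K-\Id$ and $R_U=2P_U-\Id$. The \emph{Method of Alternating Projections} (MAP) iterates $T=P_U\circ P_K$. The \emph{Circumcentered-Reflection Method} (CRM) of Behling, Bello-Cruz and Santos \cite{BBS18,BBS21} iterates the operator $C$ that sends $x\in U$ to the circumcenter of $x$, $R_K(x)$ and $R_U(R_K(x))$.

The basic result on the speed of CRM is due to Arefidamghani, Behling, Bello-Cruz, Iusem and Santos \cite[Theorem 3.5]{ABBIS}. It assumes the following error bound.
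\begin{description}
\item[EB.] For some $\omega\in(0,1)$, every $x\in U$ satisfies $\dist(x,K)\ge\omega\dist(x,S)$.
\end{description}
The conclusion is R-linear convergence, with constant at most $\sqrt{1-\omega^2}$ for MAP and at most $\sqrt{(1-\omega^2)/(1+\omega^2)}$ for CRM. An extension to approximate reflections is given in \cite{CARM}. When $K$ and $U$ are subspaces, Bello-Cruz \cite{BC26a} has recently found the sharp constant of CRM, namely
\begin{equation}\label{e:subspace}
\frac{\sin^2\theta_{\max}-\sin^2\theta_F}{\sin^2\theta_{\max}+\sin^2\theta_F},
\end{equation}
where $\theta_F$ is the Friedrichs angle and $\theta_{\max}$ is the largest principal angle. The same constant was obtained for a line-search version of MAP in \cite{BBNPW}.

For MAP, a condition like EB is essentially necessary for uniform linear convergence \cite{LTT}. For CRM it is not: \cite[Sect.~4]{ABBIS} exhibits smooth epigraphs tangent to a hyperplane on which CRM is linear although EB fails. The same section exhibits radially symmetric epigraphs on which CRM is superlinear. Neither behavior is explained by the theorem under EB.

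We prove one theorem that covers all these situations. Its hypothesis, \emph{uniform contact of order $p$}, says that $\dist(x^*+tu,K)$ behaves like $t^pf(u)^p$ at the limit point $x^*$, with $f$ positive on the directions normal to $S$. EB implies it with $p=1$. No smoothness of $K$ is needed, $U$ may have any codimension, and $S$ need not be a singleton. The function $f$ has two condition numbers $1\le\chi\le\kappa\le\infty$. The first compares the largest and smallest values of $f^2$, and the second compares the curvature of $f^2/2$ with the smallest value of $f^2$. In Section~\ref{s:main} we show that CRM converges Q-linearly, and that its R-linear constant is at most
\begin{equation}\label{e:rho}
\rho(p,\chi,\kappa):=
\begin{cases}
1-\dfrac1p, & \kappa+1\le 2p,\\[2ex]
\dfrac{\kappa-1}{\kappa+1}, & 2p\le\kappa+1\le 2p\chi,\\[2ex]
\sqrt{1-\dfrac{2p-1}{p^2\chi}\cdot\dfrac{\kappa}{\kappa+1-\chi}}, & 2p\chi\le\kappa+1.
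\end{cases}
\end{equation}
For $\kappa=\infty$, the last fraction is read as $1$. Under EB this squares the CRM constant of \cite{ABBIS}, and for subspaces it gives \eqref{e:subspace}. In Section~\ref{s:sharp} we show that \eqref{e:rho} cannot be lowered for any value of $(p,\chi,\kappa)$. We also show that, at isolated solutions of semialgebraic problems with $\dim U\ge2$, uniform contact is equivalent to $C$ contracting towards the solution. Section~\ref{s:examples} treats tangential and transversal intersections. There we settle the conjecture, made at the end of \cite{ABBIS}, that CRM is superlinear if $U\cap\inte K\ne\emptyset$. For a different algorithm, the centralized CRM, superlinear and quadratic rates at smooth points are proved in \cite{cCRM,BC26b}.

Our proofs view a CRM step as a Polyak step \cite{Polyak} for the function $\dist(\cdot,K)$ on $U$, and several results on that step size are close to ours. It is known to converge linearly when the smoothness and growth exponents of the objective match \cite{Ren,He}. For the doubled Polyak step on smooth strongly convex functions, the factor $(\kappa-1)/(\kappa+1)$ is obtained in \cite{BTA}. He et al.\ \cite{He} construct orbits with this factor that alternate between two rays, for quadratics and for a range of scalings of the step. Our extremal orbits extend theirs to nonquadratic $f$. The upper bounds just mentioned rest on estimates of the decrease of the distance in a single step. For $p>1$ such estimates cannot yield the first two lines of \eqref{e:rho}, and we use a Lyapunov function instead.

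\section{Preliminaries}\label{s:prelim}

We write $V:=U-U$, and $d$ for the restriction of $\dist(\cdot,K)$ to $U$. Gradients and subgradients of functions on $U$ or $V$ are taken in $V$. The normal cone to $S$ at $x^*\in S$, relative to $U$, is
\[
N:=\{u\in V\mid \scal{u}{y-x^*}\le0\text{ for all }y\in S\}.
\]

\begin{definition}
Let $y^k\to x^*$, with $t_k:=\norm{y^k-x^*}>0$ for all $k$. The \emph{asymptotic constants} of $(y^k)$ are
\[
q:=\limsup_{k\to\infty}\frac{t_{k+1}}{t_k},\qquad r:=\limsup_{k\to\infty}t_k^{1/k}.
\]
The convergence is \emph{Q-linear} if $q<1$, \emph{R-linear} if $r<1$, \emph{superlinear} if $q=0$, and \emph{sublinear} if $r=1$. A \emph{limit step} of $(y^k)$ is a cluster point $(u,u^+)$ of the pairs $\bigl((y^k-x^*)/t_k,\ (y^{k+1}-x^*)/t_k\bigr)$.
\end{definition}

One always has $\liminf_k t_{k+1}/t_k\le r\le q$. A sequence is \emph{Fej\'er monotone} with respect to $S$ if its distance to each point of $S$ is nonincreasing. We call it \emph{nonterminating} if none of its terms is in $S$. All MAP and CRM sequences below start in $U$; for MAP this amounts to discarding one term.

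\begin{proposition}\label{p:known}
\begin{enumerate}[(i)]
\item Every MAP or CRM sequence stays in $U$, is Fej\'er monotone with respect to $S$, and converges to a point of $S$.
\item For $x\in U\setminus K$ we have $\nabla d(x)\ne0$, and
\begin{equation}\label{e:polyak}
T(x)=x-d(x)\nabla d(x),\qquad C(x)=x-\frac{d(x)}{\norm{\nabla d(x)}^2}\nabla d(x).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), see \cite[Theorem 4]{CG} and \cite[Lemma 3 and Theorem 1]{BBS21}. The convex function $d$ is continuously differentiable on $U\setminus K$, with $\nabla d(x)=P_V(x-P_K(x))/d(x)$. This gives the formula for $T$. The gradient is nonzero because $x$ does not minimize $d$. By \cite[Lemma 3]{BBS21}, $C(x)$ is the projection of $x$ onto
\[
\{y\in U\mid\scal{y-P_K(x)}{x-P_K(x)}=0\}=\{y\in U\mid d(x)+\scal{\nabla d(x)}{y-x}=0\},
\]
which gives the formula for $C$.
\end{proof}

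Fej\'er monotone sequences approach their limits along normal directions; see \cite{BKW}. We need this known fact in the following form.

\begin{proposition}\label{p:fejer}
Let $(y^k)\subset U\setminus S$ be Fej\'er monotone with respect to $S$ and converge to $x^*\in S$. Then the pairs defining the limit steps are bounded, and every limit step lies in $N\times N$.
\end{proposition}

\begin{proof}
Boundedness follows from $t_{k+1}\le t_k$. Let $y\in S$ and $j\in\{k,k+1\}$. Expanding $\norm{y^j-y}^2\ge\norm{x^*-y}^2$ gives $2\scal{y^j-x^*}{y-x^*}\le t_j^2\le t_k^2$. Divide by $t_k$ and pass to the limit.
\end{proof}

\section{Linear convergence of CRM under a uniform contact assumption}\label{s:main}

Fix $x^*\in S$ with $N\ne\{0\}$. By Proposition~\ref{p:fejer}, no other point is the limit of a nonterminating MAP or CRM sequence. In the proofs we translate the sets so that $x^*=0$ and $U=V$. For a real number $p\ge1$, uniform contact of order $p$ at $x^*$ is the following assumption.

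\begin{description}
\item[UC($p$).] For every $u\in V$ the limit
\[
f(u):=\lim_{t\downarrow0}\frac{\dist(x^*+tu,K)^{1/p}}{t}
\]
exists and is finite, and $f(u)>0$ for all $u\in N\setminus\{0\}$.
\end{description}

We call $f$ the \emph{profile} and put $h:=f^2/2$. The profile is positively homogeneous, and $f^p$ is convex, being a pointwise limit of convex functions. Hence $f$ is the gauge of the convex set $\{f^p\le1\}$, so it is sublinear and continuous. Define
\[
\alpha:=\min_{u\in N,\ \norm u=1}f(u)^2,\qquad \beta:=\max_{u\in V,\ \norm u=1}f(u)^2 .
\]
Let $L$ be the Lipschitz constant of $\nabla h$, with $L=\infty$ if $h$ does not have a Lipschitz gradient. Since $h$ attains its minimum value $0$ at the origin, $0<\alpha\le\beta\le L$. Sublinearity gives
\begin{equation}\label{e:euler}
\scal au=f(u)\quad\text{and}\quad\norm a^2\le\beta\qquad\text{for all }a\in\partial f(u).
\end{equation}
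A pair $(\chi,\kappa)$ with $\chi$ finite and $\chi\le\kappa\le\infty$ is \emph{admissible} if $\chi\ge\beta/\alpha$ and $\kappa\ge L/\alpha$. In particular, $(\beta/\alpha,L/\alpha)$ is admissible.

We first relate the new assumption to EB.

\begin{proposition}\label{p:first}
Let $\mathcal T$ be the tangent cone to $K$ at $x^*$. For $p=1$ the limit defining $f$ always exists, $f(u)=\dist(u,\mathcal T)$, and $L\le1$. Thus UC($1$) holds if and only if $\mathcal T\cap N=\{0\}$. If the inequality in EB holds for all $x\in U$ near $x^*$, then UC($1$) holds and $\alpha\ge\omega^2$.
\end{proposition}

\begin{proof}
As $t\downarrow0$, the sets $K/t$ increase, and their union is dense in $\mathcal T$. Hence $d(tu)/t=\dist(u,K/t)\to\dist(u,\mathcal T)$. The gradient $\nabla h=P_V\circ(\Id-P_{\mathcal T})$ is nonexpansive. For $u\in N$ we have $\dist(tu,S)=t\norm u$, so the error bound gives $f(u)\ge\omega\norm u$.
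\end{proof}

Next we compute the limits of $C$ and $T$ under magnification at $x^*$. From now on,
\[
\lambda:=1/p,\qquad\sigma:=1-\lambda .
\]

\begin{proposition}\label{p:blow}
Assume UC($p$). Let $y^k\in U\setminus\{x^*\}$ satisfy $t_k:=\norm{y^k-x^*}\to0$ and $(y^k-x^*)/t_k\to u\in N$. Then there is a nonzero $a\in\partial f(u)$ such that, along a subsequence,
\[
\frac{C(y^k)-x^*}{t_k}\to u-\lambda\frac{f(u)}{\norm a^2}\,a,\qquad
\frac{T(y^k)-x^*}{t_k}\to
\begin{cases}u-f(u)a,&p=1,\\ u,&p>1.\end{cases}
\]
\end{proposition}

\begin{proof}
The convex functions $F_k(v):=d(t_kv)/t_k^p$ converge pointwise on $V$ to $F:=f^p$, and hence uniformly on bounded sets \cite[Theorem 10.8]{Rock}. Put $u^k:=y^k/t_k$. Then $F_k(u^k)\to F(u)>0$. So for large $k$ we have $y^k\notin K$, and $\xi^k:=\nabla F_k(u^k)$ exists. The inequality
\[
F_k(u^k+v)\ge F_k(u^k)+\scal{\xi^k}{v}\qquad(v\in V)
\]
shows that $(\xi^k)$ is bounded and that its cluster points lie in $\partial F(u)$. Pass to a subsequence with $\xi^k\to\xi$. Since $F(u)>F(0)$, we have $\xi\ne0$. The directional derivatives satisfy $F'(u;\cdot)=pf(u)^{p-1}f'(u;\cdot)$, so $\xi=pf(u)^{p-1}a$ for some $a\in\partial f(u)$. By \eqref{e:polyak},
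\[
\frac{C(y^k)}{t_k}=u^k-\frac{F_k(u^k)}{\norm{\xi^k}^2}\,\xi^k,\qquad
\frac{T(y^k)}{t_k}=u^k-t_k^{2p-2}F_k(u^k)\,\xi^k .
\]
Letting $k\to\infty$ gives the result.
\end{proof}

Call a pair $(u,u^+)$ a \emph{model step} if
\begin{equation}\label{e:model}
u,u^+\in N,\qquad\norm u=1,\qquad u^+=u-\lambda\frac{f(u)}{\norm a^2}\,a\quad\text{for some }a\in\partial f(u).
\end{equation}
By Propositions~\ref{p:fejer} and~\ref{p:blow}, every limit step of a nonterminating CRM sequence with limit $x^*$ is a model step. The next lemma is our tool for estimating model steps. Its second part takes the place of the Kantorovich inequality, which is used in \cite{BC26a} for quadratic $h$.

\begin{lemma}\label{l:kant}
Suppose that $L\le1$. Let $\tau\in(0,1]$, $u\in V$, $g:=\nabla h(u)$, $z:=u-\tau g$, and define $Q_\tau(v):=\norm v^2-\tau f(v)^2$.
\begin{enumerate}[(i)]
\item For all $v\in V$ and $s>0$, $\ Q_\tau(v)\ge2s\scal zv-s^2Q_\tau(u)$.
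\item If $\mu\in(0,1]$ and $f(z)^2\ge\mu\norm z^2$, then $\norm z^2\le(1-\tau\mu)Q_\tau(u)$. Equivalently,
\begin{equation}\label{e:kant}
\mu\norm u^2\le(1+\tau\mu)f(u)^2-\tau\norm g^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient $2(\Id-\tau\nabla h)$ of $Q_\tau$ is monotone, so $Q_\tau$ is convex. By homogeneity, $\scal gu=f(u)^2$, and therefore $\scal zu=Q_\tau(u)$. Also $Q_\tau(su)=s^2Q_\tau(u)$ and $\nabla Q_\tau(su)=2sz$. Thus (i) is the gradient inequality for $Q_\tau$ at $su$.

For (ii), let $s>1-\tau\mu$ and take $v=z$ in (i). Then
\[
s\norm z^2\ge Q_\tau(z)\ge2s\norm z^2-s^2Q_\tau(u),
\]
so $\norm z^2\le sQ_\tau(u)$. Let $s\downarrow1-\tau\mu$. Substituting $\norm z^2=\norm u^2-2\tau f(u)^2+\tau^2\norm g^2$ gives \eqref{e:kant}.
\end{proof}

Multiplying $f$ by a positive constant changes neither the model steps nor the admissible pairs. Given an admissible pair with $\kappa<\infty$, we say that $f$ is \emph{normalized} if it has been scaled so that $\alpha=1/\kappa$. Then $L\le1$ and $\beta\le\chi/\kappa$. For a model step we then write
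\[
H:=f(u)^2,\qquad g:=\nabla h(u)=f(u)a,\qquad\gamma:=\lambda/\norm a^2,
\]
so that
\begin{equation}\label{e:step}
u^+=u-\gamma g,\qquad\scal gu=H,\qquad\gamma\norm g^2=\lambda H .
\end{equation}
Since $N$ is convex, $u-\tau g\in N$ for $0\le\tau\le\gamma$. Consequently,
\begin{equation}\label{e:range}
\text{\eqref{e:kant} holds whenever }0<\tau\le\min\{1,\gamma\}\text{ and }0<\mu\le1/\kappa .
\end{equation}

\begin{proposition}\label{p:one}
Assume UC($p$) and let $(\chi,\kappa)$ be admissible. Every model step satisfies
\[
1-1/p\le\norm{u^+}\le\rho(p,\chi,\infty)<1 .
\]
If $\kappa+1\ge2p\chi$, then $\norm{u^+}\le\rho(p,\chi,\kappa)$.
\end{proposition}

\begin{proof}
By \eqref{e:euler} and \eqref{e:model},
\begin{equation}\label{e:norm}
\norm{u^+}^2=1-\frac{2p-1}{p^2}\cdot\frac{f(u)^2}{\norm a^2},\qquad
\frac1\chi\le\frac\alpha\beta\le\frac{f(u)^2}{\norm a^2}\le1 .
\end{equation}
This proves the first claim, and also the second when $\kappa=\infty$. Suppose that $2p\chi\le\kappa+1<\infty$, and normalize $f$. Put $c:=\kappa\norm a^2$. Then $c\le\chi\le\lambda(\kappa+1)/2\le\lambda\kappa$, so $\gamma=\lambda\kappa/c\ge1$. By \eqref{e:range} with $\tau=1$ and $\mu=1/\kappa$, we get $1\le(\kappa+1-c)H$. Hence
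\[
\frac{f(u)^2}{\norm a^2}=\frac{\kappa H}{c}\ge\frac{\kappa}{c(\kappa+1-c)}\ge\frac{\kappa}{\chi(\kappa+1-\chi)},
\]
where the last inequality uses $c\le\chi\le(\kappa+1)/2$. Insert this in \eqref{e:norm}.
\end{proof}

In the other two regimes a single step can be worse than $\rho$. For instance, let $p=2$ and let $h$ be a positive definite quadratic form with condition number $\kappa>1$. The minimum of $f(u)^2/\norm a^2$ over unit vectors is the Kantorovich constant $4\kappa/(\kappa+1)^2$. So $\norm{u^+}^2$ can equal $1-3\kappa/(\kappa+1)^2$, which exceeds $\rho(2,\kappa,\kappa)^2$. The following Lyapunov function shows that such steps are compensated by the others.

\begin{proposition}\label{p:lyap}
Assume UC($p$), let $(\chi,\kappa)$ be admissible with $\kappa<\infty$, and let $f$ be normalized. For $\max\{\sigma,\frac{\kappa-1}{\kappa+1}\}<\theta<1$, define
\[
\Psi(v):=(\theta+\sigma)\norm v^2-\frac{\sigma(1+\theta)}{\theta}\bigl(\norm v^2-f(v)^2\bigr),\qquad v\in V.
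\]
Then $\Psi(v)\ge(\theta-\sigma)\norm v^2$ for all $v\in N$, and $\Psi(u^+)\le\theta^2\Psi(u)$ for every model step.
\end{proposition}

\begin{proof}
Put $\mu:=(1-\theta)/(1+\theta)$, so that $0<\mu\le1/\kappa=\alpha$. For $v\in N$,
\[
Q_1(v)=\norm v^2-f(v)^2\le(1-\mu)\norm v^2=\frac{2\theta}{1+\theta}\norm v^2,
\]
which gives the first claim.

Now take a model step. We show first that
\begin{equation}\label{e:claim}
\mu\le\Bigl[\sigma(1+\mu)+\lambda\gamma\frac{(1+\mu)^2}{4}\Bigr]H .
\end{equation}
If $\gamma\ge1$, then \eqref{e:step} and \eqref{e:range} with $\tau=1$ give $\mu\le(1+\mu-\lambda/\gamma)H$. This implies \eqref{e:claim}, because $1/\gamma+\gamma(1+\mu)^2/4\ge1+\mu$. If $\gamma<1$, the choice $\tau=\gamma$ gives $\mu\le(\sigma+\gamma\mu)H$. This again implies \eqref{e:claim}, because
\[
\gamma\mu=\sigma\gamma\mu+\lambda\gamma\mu\le\sigma\mu+\lambda\gamma(1+\mu)^2/4 .
\]
Multiplying \eqref{e:claim} by $(1+\theta)^2$ and using $1+\mu=2/(1+\theta)$, we obtain
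\begin{equation}\label{e:A}
1-\theta^2\le\bigl[2\sigma(1+\theta)+\lambda\gamma\bigr]H .
\end{equation}

Next, \eqref{e:step} gives
\[
\norm{u^+}^2=1-(1+\sigma)\gamma H,\qquad\scal{u-g}{u^+}=1-(\gamma+\sigma)H,\qquad Q_1(u)=1-H .
\]
Lemma~\ref{l:kant}(i), with $\tau=1$, $v=u^+$ and $s=\theta$, therefore yields
\[
Q_1(u^+)-\theta^2Q_1(u)\ge2\theta\bigl[1-\theta+(\theta-\sigma-\gamma)H\bigr].
\]
It follows that
\begin{align*}
\Psi(u^+)-\theta^2\Psi(u)
&\le(\theta+\sigma)\bigl[1-\theta^2-(1+\sigma)\gamma H\bigr]
 -2\sigma(1+\theta)\bigl[1-\theta+(\theta-\sigma-\gamma)H\bigr]\\
&=(\theta-\sigma)\bigl[1-\theta^2-2\sigma(1+\theta)H-\lambda\gamma H\bigr],
\end{align*}
where the equality uses $(\theta+\sigma)(1+\sigma)-2\sigma(1+\theta)=(\theta-\sigma)\lambda$. The last expression is nonpositive by \eqref{e:A}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $K\subset\re^n$ be closed and convex, and let $U\subset\re^n$ be an affine manifold. Assume that UC($p$) holds at $x^*\in K\cap U$, and let $(\chi,\kappa)$ be admissible. Every nonterminating CRM sequence that starts in $U$ and converges to $x^*$ has the following properties, with $\rho$ as in \eqref{e:rho}.
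\begin{enumerate}[(i)]
\item It converges Q-linearly, with $q\le\sqrt{1-(2p-1)/(p^2\chi)}$.
\item Its R-linear constant satisfies $1-1/p\le r\le\rho(p,\chi,\kappa)$.
\item If $p=1$ or $\kappa+1\ge2p\chi$, then also $q\le\rho(p,\chi,\kappa)$.
\end{enumerate}
A nonterminating MAP sequence converging to $x^*$ has $q\le1-\alpha$ if $p=1$, and converges sublinearly if $p>1$.
\end{theorem}

\begin{proof}
Let $(x^k)$ be the CRM sequence. Every cluster point of the quotients $\norm{x^{k+1}}/\norm{x^k}$ equals $\norm{u^+}$ for some limit step, and limit steps are model steps. Proposition~\ref{p:one} therefore gives (i) and the lower bound in (ii). It also gives (ii) and (iii) when $\kappa+1\ge2p\chi$.

Suppose that $\kappa+1<2p\chi$. Then $\rho:=\rho(p,\chi,\kappa)=\max\{\sigma,\frac{\kappa-1}{\kappa+1}\}$. Fix $\theta\in(\rho,1)$ and take $\Psi$ from Proposition~\ref{p:lyap}. This function is continuous and positively homogeneous of degree two. Passing to limit steps along subsequences, we get
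\[
\liminf_{k\to\infty}\frac{\Psi(x^k)}{\norm{x^k}^2}\ge\theta-\sigma>0,\qquad
\limsup_{k\to\infty}\frac{\Psi(x^{k+1})}{\Psi(x^k)}\le\theta^2 .
\]
Hence $r^2\le\limsup_k\Psi(x^k)^{1/k}\le\theta^2$. If $p=1$, then $\sigma=0$ and $\Psi=\theta\norm\cdot^2$, so $q\le\theta$ as well. Letting $\theta\downarrow\rho$ completes (ii) and (iii).

Finally, let $(u,u^+)\in N\times N$ be a limit step of the MAP sequence, and apply Proposition~\ref{p:blow}. If $p>1$, then $u^+=u$. So the quotients of consecutive errors tend to $1$, and $r=1$. If $p=1$, then $L\le1$ by Proposition~\ref{p:first}, with no rescaling of $f$, and $u^+=u-\nabla h(u)$. Lemma~\ref{l:kant}(ii) with $\tau=1$ and $\mu=\alpha$ gives $\norm{u^+}^2\le(1-\alpha)(1-f(u)^2)\le(1-\alpha)^2$.
\end{proof}

\begin{corollary}\label{c:eb}
Under EB, nonterminating MAP and CRM sequences converge Q-linearly, with $q\le1-\omega^2$ and $q\le(1-\omega^2)/(1+\omega^2)$, respectively.
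\end{corollary}

\begin{proof}
By Proposition~\ref{p:first}, UC($1$) holds at the limit, $\alpha\ge\omega^2$, and $\chi=\kappa=\omega^{-2}$ is admissible. Apply Theorem~\ref{t:main}.
\end{proof}

Thus the special case $p=1$ already contains \cite[Theorem 3.5]{ABBIS}, with both constants squared and with Q-linear in place of R-linear convergence. For two subspaces, $\alpha=\sin^2\theta_F$ and $\beta=L=\sin^2\theta_{\max}$, so Theorem~\ref{t:main}(iii) returns the constant \eqref{e:subspace}. Note also that for $\kappa\le2p-1$ the two bounds in (ii) coincide. Then \emph{every} nonterminating CRM sequence with limit $x^*$ has $r=1-1/p$.

\section{Sharpness of the rate and necessity of the assumption}\label{s:sharp}

To show that \eqref{e:rho} is attained, we need convex sets with a prescribed profile. In the next two statements $U=\re^2\times\{0\}\subset\re^3$, which we identify with $\re^2$.

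\begin{lemma}\label{l:real}
Let $p\ge1$. Let $f:\re^2\to\re$ be sublinear and positive off the origin, and suppose that $h=f^2/2$ has a Lipschitz gradient. Then there are a closed convex set $K\subset\re^3$ and $c>0$ such that $K\cap U=\{0\}$ and $d(x)=cf(x)^p$ whenever $f(x)\le1$.
\end{lemma}

\begin{proof}
Let $\psi(t):=t^p$ for $0\le t\le1$ and $\psi(t):=1+p(t-1)$ for $t\ge1$. The function $\delta:=c\,\psi\circ f$ is convex and Lipschitz, and it vanishes only at the origin. Off the origin,
\[
\nabla(\delta^2/2)=c^2\zeta(f)\nabla h,\qquad\text{where }\ \zeta(t):=\psi(t)\psi'(t)/t .
\]
We have $\zeta(t)=pt^{2p-2}$ for $t\le1$ and $\zeta(t)=p^2-p(p-1)/t$ for $t\ge1$. So $\zeta$ is continuous on $(0,\infty)$, and both $\zeta(t)$ and $t\zeta'(t)$ are bounded. Since $\nabla h=f\nabla f$ is Lipschitz and $\nabla f$ is bounded, the product rule shows that $\zeta(f)\nabla h$, extended by $0$ at the origin, is Lipschitz. Choose $c$ so small that $\delta$ is $\frac12$-Lipschitz and $\nabla(\delta^2/2)$ is $1$-Lipschitz. Define
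\[
K:=\bigl\{(w,s)\in\re^2\times[0,\infty)\ \big|\ \delta(z)\le\sqrt{\norm{z-w}^2+s^2}\ \text{ for all }z\in\re^2\bigr\}.
\]
The function $\delta$ is the supremum of its affine minorants $\ell$. For each of them $\norm{\nabla\ell}\le\frac12$, and for $s\ge0$,
\[
\min_z\Bigl(\sqrt{\norm{z-w}^2+s^2}-\ell(z)\Bigr)=s\sqrt{1-\norm{\nabla\ell}^2}-\ell(w).
\]
Hence $K$ is an intersection of closed halfspaces. By the definition of $K$, $d\ge\delta$.

For the reverse inequality, take $x\ne0$ and put $b:=\nabla\delta(x)$, $w:=x-\delta(x)b$ and $s:=\delta(x)\sqrt{1-\norm b^2}$. The descent lemma for $\delta^2/2$ gives, for all $z$,
\[
\delta(z)^2\le\delta(x)^2+2\delta(x)\scal b{z-x}+\norm{z-x}^2=\norm{z-w}^2+s^2 .
\]
So $(w,s)\in K$, and its distance to $(x,0)$ is $\delta(x)$. Thus $d=\delta$ off the origin, and by continuity everywhere.
\end{proof}

\begin{theorem}\label{t:sharp}
Let $p\ge1$ and $1\le\chi\le\kappa<\infty$. There is a closed convex set $K\subset\re^3$ with $K\cap U=\{0\}$ such that UC($p$) holds at $0$, the pair $(\chi,\kappa)$ is admissible, and some CRM sequence with $x^0\ne0$ satisfies
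\[
\norm{x^{k+1}}=\rho(p,\chi,\kappa)\norm{x^k}\quad\text{for all }k .
\]
\end{theorem}

\begin{proof}
Write $\rho:=\rho(p,\chi,\kappa)$, and let $m$ be the point of $[1,\chi]$ closest to $(\kappa+1)/(2p)$. In each of the three cases of \eqref{e:rho},
\begin{equation}\label{e:m}
\rho^2=1-\frac{\lambda(2-\lambda)\kappa}{m(\kappa+1-m)} .
\end{equation}
We shall choose $f$ and take $K$ from Lemma~\ref{l:real}. Then UC($p$) holds with profile $c^{1/p}f$. By \eqref{e:polyak}, $C$ agrees near the origin with the positively homogeneous map
\[
\Phi(x):=x-\lambda\frac{f(x)}{\norm{\nabla f(x)}^2}\nabla f(x).
\]
If $m=1$, take $f=\norm\cdot$. Then $(\chi,\kappa)$ is admissible and $\Phi(x)=\sigma x=\rho x$.

Let $m>1$. Then $m\le\lambda(\kappa+1)/2<\kappa$. The right side of \eqref{e:m} is increasing in $m$ on $[1,\lambda(\kappa+1)/2]$, so $\rho\le(\kappa-1)/(\kappa+1)$. With $\gamma:=\lambda/m$, we conclude that
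\begin{equation}\label{e:long}
\gamma\kappa\ge\frac{2\kappa}{\kappa+1}\ge1+\rho .
\end{equation}
Define
\[
e:=(1,0),\quad g:=\bigl(\sqrt{\kappa-m},\sqrt{\kappa(m-1)}\bigr),\quad u:=(g_1,g_2/\kappa),\quad u^+:=u-\gamma g .
\]
Direct computation gives
\[
\scal gu=\kappa-1,\qquad\norm g^2=m(\kappa-1),\qquad\norm u^2=\frac{(\kappa-1)(\kappa+1-m)}{\kappa},
\]
and hence $\norm{u^+}=\rho\norm u$ by \eqref{e:m}. The vectors $u$ and $g$ are linearly independent, so $\rho>0$ and $\nu:=u-u^+/\rho\ne0$. Let $J$ be the orthogonal reflection across $\nu^\perp$. Then $u^+=\rho Ju$.

We have $\scal u\nu=\norm\nu^2/2$ and $\scal{u^+}\nu=-\rho\norm\nu^2/2$. Together with \eqref{e:long}, this gives
\[
\scal g\nu=\frac{1+\rho}{2\gamma}\norm\nu^2>0,\qquad
\scal{u-g/\kappa}\nu=\frac{\norm\nu^2}{2}\Bigl(1-\frac{1+\rho}{\gamma\kappa}\Bigr)\ge0 .
\]
As $u-g/\kappa$ is a positive multiple of $e$, we get $\scal e\nu\ge0$. Therefore
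\begin{equation}\label{e:active}
\scal{Je}g=\scal eg-2\frac{\scal e\nu\scal g\nu}{\norm\nu^2}\le\scal eg .
\end{equation}

Write $s_+:=\max\{s,0\}$ and set
\[
E(y):=\frac{\norm y^2}{\kappa}+\Bigl(1-\frac1\kappa\Bigr)\scal ey_+^2,\qquad
G(y):=\frac12\max\Bigl\{\frac{\norm y^2}{m},\,E(y),\,E(Jy)\Bigr\}.
\]
The function $G$ is $(1/\kappa)$-strongly convex, positively homogeneous of degree two and invariant under $J$, and $\norm y^2/m\le2G(y)\le\norm y^2$. Let $h$ be its Fenchel conjugate and $f:=\sqrt{2h}$. Then $\nabla h$ is $\kappa$-Lipschitz, $f$ is sublinear and invariant under $J$, and $\norm x^2\le f(x)^2\le m\norm x^2$. Since $m\le\chi$, the pair $(\chi,\kappa)$ is admissible.

At $g$ we have $E(g)=\kappa-1=\norm g^2/m$, and $E(Jg)\le E(g)$ by \eqref{e:active}. So $G(g)=E(g)/2$, and $u=\nabla E(g)/2$ belongs to $\partial G(g)$. This means that $\nabla h(u)=g$. It follows that $f(u)^2=\scal gu=\kappa-1$ and $\norm{\nabla f(u)}^2=m$, whence $\Phi(u)=u-\gamma g=\rho Ju$. The map $\Phi$ commutes with $J$. So for small $\varepsilon>0$, the CRM sequence starting at $\varepsilon u$ is $x^k=\varepsilon\rho^kJ^ku$.
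\end{proof}

In these examples $(\chi,\infty)$ is admissible too, and $\rho(p,\chi,\kappa)\to\rho(p,\chi,\infty)$ as $\kappa\to\infty$. Hence the bound for $\kappa=\infty$, which is the one in Theorem~\ref{t:main}(i), cannot be lowered either.

We turn to the assumption itself, with $K$ and $U$ again in $\re^n$.

\begin{theorem}\label{t:nec}
Suppose that $K$ is semialgebraic, $K\cap U=\{x^*\}$ and $\dim U\ge2$. Then
\begin{equation}\label{e:contr}
\limsup_{x\to x^*,\ x\in U\setminus\{x^*\}}\frac{\norm{C(x)-x^*}}{\norm{x-x^*}}<1
\end{equation}
if and only if UC($p$) holds at $x^*$ for some $p\ge1$.
\end{theorem}

\begin{proof}
Here $N=V$, so sufficiency follows from Propositions~\ref{p:blow} and~\ref{p:one}.

Conversely, assume \eqref{e:contr}. There is $\varepsilon>0$ with $\norm{x-C(x)}\ge\varepsilon\norm x$ for all small $x\in V\setminus\{0\}$. By \eqref{e:polyak}, this says that $\norm{\nabla\log d(x)}\le1/(\varepsilon\norm x)$. Since $\dim V\ge2$, any two points of the sphere of radius $t$ in $V$ are joined on that sphere by an arc of length at most $\pi t$. Integrating along the arc gives
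\begin{equation}\label{e:harnack}
d(tu)\le\exp(\pi/\varepsilon)\,d(tv)\qquad\text{for all unit }u,v\in V\text{ and all small }t>0 .
\end{equation}
For each unit $u$, the function $t\mapsto d(tu)$ is positive and semialgebraic on $(0,\infty)$. By the Puiseux expansion of such functions (see \cite{DM}), $d(tu)=c_ut^{p_u}(1+o(1))$ as $t\downarrow0$, with $c_u>0$ and $p_u$ rational. By \eqref{e:harnack}, all exponents $p_u$ equal one number $p$. Since $d(tu)\le t$, we have $p\ge1$. Thus UC($p$) holds, with $f(u)=c_u^{1/p}$ for unit $u$.
\end{proof}

\section{Two families of examples: tangential and transversal intersections}\label{s:examples}

In the first family, $K$ is an epigraph and $U$ is a tangent hyperplane. We do not require differentiability away from the point of tangency, or radial symmetry.

\begin{corollary}\label{c:epi}
Let $\phi:\re^n\to\re\cup\{+\infty\}$ be closed and convex, with $\phi(0)=0$ and $\phi(x)=F(x)+o(\norm x^p)$ as $x\to0$. Suppose that $p>1$ and that $F$ is finite, positively homogeneous of degree $p$, and positive off the origin. Then $K=\epi\phi$ and $U=\re^n\times\{0\}$ meet only at the origin, where UC($p$) holds with $f=F^{1/p}$. Hence nonterminating MAP sequences converge sublinearly, while nonterminating CRM sequences satisfy (i)--(iii) of Theorem~\ref{t:main}.
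\end{corollary}

\begin{proof}
The function $F$ is the pointwise limit of $\phi(t\,\cdot)/t^p$, so it is convex and continuous. Thus $\phi$ is positive on a punctured neighborhood of the origin, and by convexity at every $x\ne0$. For small $x\ne0$, take $\xi\in\partial\phi(x)$. The subgradient inequality gives $\norm\xi\,\norm x\le\max_{\norm y\le2\norm x}\phi(y)=O(\norm x^p)$, so $\xi\to0$ as $x\to0$. The set $K$ contains $(x,\phi(x))$ and lies above the graph of $\phi(x)+\scal\xi{\cdot-x}$. Therefore
\[
\frac{\phi(x)}{\sqrt{1+\norm\xi^2}}\le\dist((x,0),K)\le\phi(x),
\]
and $\dist((tu,0),K)/t^p\to F(u)$ for every $u$.
\end{proof}

\begin{example}
Let $\phi$ be convex and of class $\mathcal C^2$, with $\phi(0)=0$ and $\nabla\phi(0)=0$, and let $\nabla^2\phi(0)$ be positive definite with condition number $\kappa$. Then $p=2$ and $(\kappa,\kappa)$ is admissible, so nonterminating CRM sequences have
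\[
\frac12\le r\le\max\Bigl\{\frac12,\frac{\kappa-1}{\kappa+1}\Bigr\}.
\]
For this case, \cite[Sect.~4]{ABBIS} gives the explicit bound $r\le q\le\sqrt{1-1/(4\kappa^2)}$. For $\kappa=3$ that bound exceeds $0.98$, while in fact $r=1/2$.

For a degenerate Hessian, take $\phi(x)=x_1^4+\dots+x_n^4$. Here $p=4$, $f=\norm\cdot_4$, $\alpha=n^{-1/2}$ and $\beta=1$. Moreover, $\nabla^2h(x)\preceq3\operatorname{diag}(x_i^2)/\norm x_4^2\preceq3\Id$ for $x\ne0$, so $(\sqrt n,3\sqrt n)$ is admissible. If $n\le5$, then $3\sqrt n\le2p-1$, and every nonterminating CRM sequence has $r=3/4$.
\end{example}

In the second family, $U$ meets the interior of $K$. Superlinear convergence then comes from the value $\rho(1,1,\infty)=0$.

\begin{corollary}\label{c:super}
Let a nonterminating CRM sequence converge to $x^*$. If UC($1$) holds at $x^*$ and $N$ is a ray, then the convergence is superlinear. This is the case if $U\cap\inte K\ne\emptyset$ and $K$ has a unique supporting hyperplane at $x^*$.
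\end{corollary}

\begin{proof}
The profile vanishes on the closed cone generated by $S-x^*$, which is the polar of $N$ in $V$. By Moreau's decomposition and sublinearity, $f(v)\le f(P_N(v))$ for all $v\in V$. If $N$ is a ray, then $f(P_N(v))=\sqrt\alpha\,\norm{P_N(v)}\le\sqrt\alpha\,\norm v$. So $\beta=\alpha$, and Theorem~\ref{t:main}(i) with $p=\chi=1$ gives $q=0$.

Now suppose that $U\cap\inte K\ne\emptyset$, and let $N_K$ be the normal cone to $K$ at $x^*$. The sum rule for normal cones \cite[Corollary 23.8.1]{Rock} gives $N=P_V(N_K)$. If $w\in N_K$ and $u=P_V(w)$ lies in $\mathcal T$, then $\norm u^2=\scal uw\le0$. Hence UC($1$) holds by Proposition~\ref{p:first}. If the supporting hyperplane is unique, then $N_K$ is a ray, and so is the nonzero cone $N$.
\end{proof}

This proves the conjecture of \cite{ABBIS} for every $K$ with differentiable boundary. Without a smoothness condition the conjecture is false, even for a polyhedron with two facets.

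\begin{example}
Let $K:=\{w\in\re^3\mid w_1\le0,\ w_2\le0\}$ and $\eta\in(0,1)$. Let $U$ be the image of the linear isometry
\[
(x,y)\mapsto\Bigl(\frac{\eta x+y}{\sqrt2},\ \frac{\eta x-y}{\sqrt2},\ \sqrt{1-\eta^2}\,x\Bigr),
\]
and use $(x,y)$ as coordinates on $U$. The point $(-1,0)$ lies in $\inte K$, and $2d(x,y)^2=(\eta x+y)_+^2+(\eta x-y)_+^2$. At $(1,\pm\eta)$ we have $d=\sqrt2\,\eta$ and $\nabla d=(\eta,\pm1)/\sqrt2$. So \eqref{e:polyak} gives
\[
C(1,\pm\eta)=\frac{1-\eta^2}{1+\eta^2}\,(1,\mp\eta).
\]
Since $C$ is positively homogeneous, the CRM sequence starting at $(1,\eta)$ has $q=r=(1-\eta^2)/(1+\eta^2)$. This can be any number in $(0,1)$.
\end{example}

The last example shows that uniform contact is strictly weaker than a local error bound even for $p=1$.

\begin{example}
Put $e_\vartheta:=(\cos\vartheta,\sin\vartheta)$, $U:=\re^2\times\{0\}$ and
\[
K:=\{(x,s)\in\re^2\times[0,\infty)\mid\vartheta(\scal{e_\vartheta}x-1)\le s\ \text{ for all }\vartheta\in(0,2\pi]\}.
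\]
Then $S$ is the unit disc in $U$. At its boundary point $e_\vartheta$, the cone $N$ is the ray spanned by $e_\vartheta$. This direction is not tangent to $K$, because it strictly violates the active constraint with index $\vartheta$. So UC($1$) holds at every boundary point, and by Corollary~\ref{c:super} every CRM sequence terminates or converges superlinearly. On the other hand, for fixed $\vartheta\in(0,2\pi)$ and $t\downarrow0$,
\[
d((1+t)e_\vartheta)\le\sup_{0<\vartheta'\le2\pi}\vartheta'\bigl((1+t)\cos(\vartheta-\vartheta')-1\bigr)_+\le(\vartheta+o(1))\,t,
\]
while $\dist((1+t)e_\vartheta,S)=t$. Letting $\vartheta\downarrow0$ shows that no error bound holds on any neighborhood of $e_{2\pi}$.
\end{example}

All our upper bounds are asymptotic. When $p>1$ and $\kappa+1<2p\chi$, we have determined the worst value of $r$, but not that of $q$. Theorem~\ref{t:nec} characterizes contraction at every point near the solution, and it does not exclude linear convergence of individual sequences when the order of contact depends on the direction. We leave open the problem of characterizing the pairs $K,U$ for which all CRM sequences converge R-linearly.

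\end{document}
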